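# On Label Noise and Sharpness-Aware Minimization: Provable Guarantees Without Early Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-Aware Minimization (SAM) resists label noise in practice. Its linearized theory, however, predicts that it eventually fits all of the noise, as gradient descent does. We study SAM with batch size one on bias-free ReLU networks with a hidden layer, training both layers and making no linearization. If the inputs are spread over all directions, we prove that SAM with a fixed radius $\rho$ drives the weights into a ball of radius $O(1/\rho)$ and keeps them there. This holds for every width, all bounded labels and every initialization scale. For inputs uniform on the sphere in $\mathbb R^d$, the test loss therefore exceeds the training loss by at most $O(d/(\rho^2\sqrt n))$ at all late iterations, even if training starts from a network that has memorized the sample. We also show that SAM fits the signal, which gives consistent estimators without early stopping or weight decay. When enough neurons have fixed directions, the long-run prediction error of SAM vanishes as $n\to\infty$, while that of SGD from the same initialization tends to the noise variance.

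## 1 Introduction

A wide neural network can fit noisy labels exactly. Whether it does so depends on the training algorithm. Sharpness-Aware Minimization (SAM) [1] evaluates each gradient after a short ascent step, and it is empirically much less sensitive to label noise than Stochastic Gradient Descent (SGD) [1, 2, 3].

Behdin and Mazumder [2] proposed to explain this through the bias and variance of the iterates. For indefinite kernel regression, they gave conditions under which SAM keeps the error bounded while gradient descent diverges. They suggested that a similar control of variance is at work in neural networks. Their theorem for ReLU networks does not show this effect. It assumes that activation patterns never change, and then full-batch SAM has at least the variance of gradient descent. If the features have full rank, both methods converge to an interpolator. They leave open how stochastic SAM behaves beyond a linear model. We show that in a non-linear network, stochastic SAM controls the variance for all time.

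**Related Work.** The PAC-Bayes bound of [1] depends on the number of parameters and on the norm of the solution. Sun and Lin [4] remove the parameter count by a stability argument. They treat smooth networks near initialization with a fixed output layer, and their radius shrinks in inverse proportion to the number of iterations. Chen et al. [5] separate SAM from SGD for a specific signal-plus-noise distribution in high dimension. Wen, Ma and Li [6] show that SAM with batch size one reduces the trace of the Hessian near a manifold of minimizers, as the step size and radius vanish. Dai, Ahn and Sra [7] show that normalization keeps SAM moving along such manifolds.

The closest statistical results concern flat solutions. Wu and Su [8] and Wen, Li and Ma [9] prove that flat interpolating bias-free ReLU networks generalize. Qiao et al. [10] and Liang et al. [11] allow noisy labels, assuming that the iterates satisfy a curvature bound. These results do not show that SAM reaches or remains in the region where they apply.

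Terms resembling weight decay have been identified in the SAM update of two-layer networks [3, 12], and SAM is known to balance the layers of factorized models [13]. We use both observations. To our knowledge, no earlier generalization bound for SAM at a fixed radius is uniform over width, initialization scale and all late iterations.

**Summary of Results and Approach.** Our starting point is an exact computation of one SAM step, including the neurons that the ascent step switches off. It gives

$$\|\theta_{k+1}\|^2\le\|\theta_k\|^2+\eta_k\,(13-r_k'^{\,2}),$$

where $r'_k$ is the residual after the ascent step. SGD can make its residuals vanish at any weight norm. SAM cannot, because at large norm the ascent step itself creates large residuals on a constant fraction of the sample. The norm must then decrease, and a network of small norm cannot fit noise.

**Our contributions.** **(i)** We prove that SAM has an absorbing ball whose radius is independent of the width, labels and initialization. **(ii)** We deduce a generalization bound for all late iterates, and show that it fails for SGD. **(iii)** For fully trained networks, we show that the iterate with the smallest training loss is consistent, however long SAM is run. **(iv)** When enough neurons have fixed directions, we show that SAM is consistent in the long run and SGD is not, from every initialization scale.

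## 2 Stochastic SAM: An Overview

We are given $(x_i,y_i)_{i=1}^n$ with $x_i\in\mathbb R^d$, $\|x_i\|=1$ and $|y_i|\le1$, and a model $\Phi(\theta;x)$. Fix $\rho\in[0,1]$, $\tau\in(0,1]$ and deterministic non-increasing step sizes $\eta_k>0$. Put $S_k=\sum_{j<k}\eta_j$.

At iteration $k$, SAM draws an example $(x,y)$ uniformly from the sample, independently of the past, and computes

$$
\begin{aligned}
r_k&=\Phi(\theta_k;x)-y, & s_k&=\frac{\rho\,\operatorname{sgn}(r_k)}{\max\{\tau,\|\nabla\Phi(\theta_k;x)\|\}},\\
\theta_k'&=\theta_k+s_k\nabla\Phi(\theta_k;x), & r'_k&=\Phi(\theta'_k;x)-y,\\
\theta_{k+1}&=\theta_k-\eta_k\,r_k'\,\nabla\Phi(\theta_k';x).
\end{aligned}\tag{1}
$$

If $r_k\ne0$ and $\|\nabla\Phi\|\ge\tau$, this is exactly the update of [1] for the squared loss with batch size one. We set $\operatorname{sgn}(0)=1$. The floor $\tau$ prevents division by zero, and in Theorems 1 and 2 it may be as small as a constant multiple of $\eta_0$. Setting $\rho=0$ gives SGD.

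### 2.1 Overview of Results

Let $\mathrm{Train}(\theta)=\frac1n\sum_i(\Phi(\theta;x_i)-y_i)^2$, and define $\mathrm{Train}(g)$ in the same way for a function $g$. For i.i.d. data, write

$$f^*(x)=\mathbb E[y\mid x],\qquad \epsilon=y-f^*(x),\qquad \sigma^2=\mathbb E\epsilon^2 .$$

We consider the in-sample prediction error, as in [2] but without averaging over the noise, and its out-of-sample counterpart:

$$
\mathrm{Error}(\theta)=\frac1n\sum_{i=1}^n\big(\Phi(\theta;x_i)-f^*(x_i)\big)^2,\qquad
\mathrm{Error}_{\rm out}(\theta)=\mathbb E_x\big(\bar\Phi(\theta;x)-f^*(x)\big)^2 .
$$

Here $\bar\Phi$ is $\Phi$ clipped to $[-1,1]$, and its test loss is $\sigma^2+\mathrm{Error}_{\rm out}$. Let $\mathcal E$ be the larger of the two errors. We use the decomposition

$$\mathcal E=\big(\mathcal E+\sigma^2-\mathrm{Train}\big)+\big(\mathrm{Train}-\sigma^2\big).$$

The first term measures how much noise has been fitted and plays the role of variance. Theorems 1 and 2 bound it. The second plays the role of bias, and Theorems 3 and 4 bound it.

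## 3 Statistical Models

### 3.1 Neural Networks with a Hidden Layer

Let $\phi(z)=\max(z,0)$, with $\phi'(0)=0$, and

$$\Phi(\theta;x)=\sum_{l=1}^L a_l\,\phi(w_l^Tx),\qquad \theta=(a,W),\qquad \|\theta\|^2=\sum_l\big(a_l^2+\|w_l\|^2\big).$$

A neuron is *free* if $w_l$ ranges over $\mathbb R^d$. The network is *fully trained* if all of its neurons are free. This is our main case.

We also allow *anchored* neurons. For these, $w_l$ is confined to the line through its initial value, so only its length and $a_l$ are trained. Anchoring enforces for selected neurons the fixed activation pattern that [2] assumes for all of them. If $\Pi_l$ is the orthogonal projection onto the allowed space, then $\nabla_{w_l}\Phi=a_l\phi'(w_l^Tx)\Pi_lx$.

**(A1)** At initialization, $|a_l|<\|w_l\|$ for every $l$.

By rescaling its neurons, any network function can be represented so that (A1) holds. In particular, (A1) allows us to start from an interpolator. It also holds for the initialization

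$$a_l=0,\qquad w_l=\alpha\,u_l/\sqrt L,\qquad \|u_l\|=1,\quad\alpha>0.\tag{2}$$

### 3.2 Inputs

**(A2)** There are $t,\gamma\in(0,1]$ such that, for every unit vector $u$, at least $\gamma n$ inputs satisfy $u^Tx_i\ge t$.

**(A3)** The data are i.i.d., and $\mathbb P(u^Tx\ge t)\ge2\gamma$ for every unit vector $u$.

For $x$ uniform on the sphere, $\mathbb E(u^Tx)^2=1/d$ and $\mathbb E(u^Tx)^4\le3/d^2$. The Paley–Zygmund inequality and symmetry then give (A3) with $t=(2d)^{-1/2}$ and $\gamma=1/48$.

## 4 Main Results

### 4.1 SAM does not keep memorized noise

For $\rho>0$ and a horizon $K\in\mathbb N\cup\{\infty\}$, define

$$R=\frac{1280}{\gamma^3t^2\rho^2},\qquad p_K=\sum_{j<K}e^{-12/\eta_j}.$$

**Theorem 1.** *Assume (A1), (A2), $0<\rho^2\le t$ and*

$$\eta_0\big(\|\theta_0\|^2+3R+4/\tau\big)\le\tfrac14.\tag{3}$$

*For any width, any choice of free and anchored neurons, and any labels in $[-1,1]$, with probability at least $1-p_K$,*

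$$\|\theta_k\|^2\le\max\big\{3R,\ \|\theta_0\|^2+R-6S_k\big\}\qquad\text{for all }k\le K.$$

Condition (3) does not require an infinitesimal step size. With a constant step $\eta$, the theorem covers a number of iterations exponential in $1/\eta$. With $\eta_k=\eta/\log(k+e)$, or with

$$\eta_k=\eta\,(k+1)^{-2/3},\tag{4}$$

we have $S_k\to\infty$, and $p_\infty\to0$ as $\eta\to0$. The theorem then covers the entire infinite run.

Let $k_0$ be the first $k\ge 0$ with $6S_k\ge\|\theta_0\|^2-2R$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Assume (A1), (A3), $0<\rho^2\le t$ and (3). Let $\delta\in(0,1)$ and $n\ge C(d+\log(2/\delta))/\gamma^2$. With probability at least $1-\delta-p_K$, simultaneously for all $k_0\le k\le K$,*

$$\mathcal E(\theta_k)+\sigma^2\le\mathrm{Train}(\theta_k)+CR\sqrt{\frac{\log(2/\delta)}{n}}.$$

*The initialization may depend on the data.*

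**Remark 1.** On the sphere, the last term is of order $d/(\rho^2\sqrt n)$. Since $\mathcal E\ge0$, the training loss after time $k_0$ never falls appreciably below $\sigma^2$. In particular, SAM started from an interpolator gives up its fit to the noise.

**Remark 2.** The analysis in [2] drops the normalization of the ascent step. Every interpolator is a fixed point of that variant, for every batch size, so Theorem 2 fails for it.

### 4.2 SAM fits the signal

An algorithm that always returns zero would also generalize. The next two results show that SAM learns. They hold for every fixed sample and do not use (A2).

**Theorem 3.** *Let $\rho>0$ and $B\ge1$. Initialize a fully trained network by (2) with $\alpha^2=B/\rho$, and use the steps (4). Let*

$$g(x)=\frac1L\sum_l\beta_l\,\phi(u_l^Tx),\qquad \frac1L\sum_l\beta_l^2\le B^2 .$$

*With probability tending to one as $\eta\to0$, some $k$ with $S_k\le1$ satisfies*

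$$\mathrm{Train}(\theta_k)\le\mathrm{Train}(g)+250B\rho .$$

With anchored neurons, we can control almost the whole trajectory from any initialization. For a sequence $X_k$, write

$$\langle X\rangle_K=\frac1{S_K}\sum_{k<K}\eta_kX_k .$$

**Theorem 4.** *Assume (A1), $\tau=1$, $\rho\in[0,1]$, and the steps (4) with $\eta(\|\theta_0\|^2+4)\le1/8$. Let $\mathcal A$ be the possibly empty set of anchored neurons, with initial directions $u_l$. The number of free neurons is arbitrary. If*

$$g(x)=\sum_{l\in\mathcal A}\beta_l\,\phi(u_l^Tx),\qquad\sum_l|\beta_l|\le B,$$

*then almost surely*

$$\limsup_{K\to\infty}\ \langle\mathrm{Train}(\theta)\rangle_K\le\mathrm{Train}(g)+8B\rho+2\rho^2 .$$

### 4.3 SGD memorizes

Suppose the matrix $[\phi(u_l^Tx_i)]$ of anchored features has rank $n$. Taking $\rho=0$ and an interpolating $g$ in Theorem 4 shows that the average training loss of SGD tends to zero.

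For fully trained networks, the following is a version of lazy training [14]. We include its proof for completeness.

**Proposition 1.** *Initialize a fully trained network by (2). Put $H_{il}=\phi(u_l^Tx_i)/\sqrt L$, and suppose that $\lambda=\lambda_{\min}(HH^T)/n>0$. Run SGD with the steps (4) and sufficiently small $\eta$. With probability at least $1-6/(\alpha\lambda)$, we have $\mathrm{Train}(\theta_k)\to0$ and $\sup_k\|\theta_k-\theta_0\|\le1$.*

Thus the conclusion of Theorem 2 fails for SGD even when the initialization does not depend on the labels.

### 4.4 Flatness of the iterates

The trace of the Gauss–Newton matrix, $\frac1n\sum_i\|\nabla\Phi(\theta;x_i)\|^2$, is at most $\|\theta\|^2$. On the event of Theorem 1, SAM keeps it below $3R$ from time $k_0$ on. On the event of Proposition 1, and for large $\alpha$, SGD keeps it above $(\alpha\sqrt\lambda-1)^2$.

## 5 An Example: Inputs on the Sphere

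Fix $d\ge2$, let $x$ be uniform on the sphere, and suppose that $\sigma^2>0$ and

$$f^*(x)=\mathbb E_u\big[\beta(u)\phi(u^Tx)\big],\qquad |\beta|\le B,\quad B\ge1,$$

where $u$ is also uniform on the sphere. Draw the directions $u_l$ independently from this law, independently of the data. Take $\rho=n^{-1/6}$, $\tau=1$ and the steps (4), with $\eta$ sufficiently small for each $n$.

**Corollary 1.** *The following hold as $n\to\infty$.*

1. *Consider a fully trained network of width $L\ge n$, initialized as in Theorem 3. Let $\hat\theta_K$ have the smallest training loss among $\theta_0,\dots,\theta_K$. Then*
$$\sup_{K:\,S_K\ge1}\mathcal E(\hat\theta_K)=O_P(n^{-1/6}).$$

2. *Consider a network with sufficiently many anchored neurons, with directions $u_l$, and any number of free neurons. From any common initialization satisfying (A1),*
$$\limsup_K\langle\mathcal E(\theta^{\rm SAM})\rangle_K=O_P(n^{-1/6}),\qquad \liminf_K\langle\mathrm{Error}(\theta^{\rm SGD})\rangle_K=\sigma^2+o_P(1).$$

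3. *Consider a fully trained network initialized by (2), with $L$ and $\alpha$ sufficiently large. Then*
$$\limsup_K\langle\mathcal E(\theta^{\rm SAM})\rangle_K\le\mathbb Ef^*(x)^2+O_P(n^{-1/6}),\qquad \liminf_k\mathrm{Error}(\theta_k^{\rm SGD})=\sigma^2+o_P(1).$$

The estimator in part 1 needs no validation set and no upper limit on training time. Part 3 separates the two algorithms on a fully trained network, from the same initialization, whenever $\mathbb Ef^*(x)^2<\sigma^2$.

## 6 Conclusion and Future Work

On bias-free ReLU networks with a hidden layer, stochastic SAM limits the capacity of the model through its own dynamics. It removes memorized noise and prevents its return. SGD and the linearized form of SAM have no such property.

Several questions remain open. For fully trained networks, the generalization bound holds at every late iterate, but we prove consistency only for the iterate with the smallest training loss, from a moderate initialization scale. We do not claim that the rate $n^{-1/6}$ is optimal, or that SAM beats optimally stopped SGD. Our one-step computation uses batch size one. Finally, hidden biases violate (A2), and the flat memorizing networks of [9, 11] suggest that any extension to them must depend on the input geometry.

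## Appendix A. Proof of Main Results

### A.1 A Preliminary Result

Tracking norms and layer imbalance through homogeneity is standard for gradient descent [15, 16]. We do this exactly for one step of (1).

Drop the index $k$, and let $\theta^+$ be the next iterate. Put

$$V=\|\theta\|^2,\qquad z_l=w_l^Tx,\qquad q_l=\|\Pi_lx\|^2,\qquad A=\{l:z_l>0\}.$$

Then $q_l\le1$, with equality for free neurons, and $z_l^2\le q_l\|w_l\|^2$. The ascent step changes only the neurons in $A$, for which

$$a_l'=a_l+sz_l,\qquad z_l'=z_l+sq_la_l .$$

Let $A'=\{l\in A:z_l'>0\}$, and define

$$G=\sum_{A}(z_l^2+q_la_l^2),\qquad G_1=\sum_{A'}(z_l^2+q_la_l^2),\qquad v=r'-r,\qquad T=\theta^T\nabla\Phi(\theta';x).$$

We have $G=\|\nabla\Phi(\theta;x)\|^2\le V$ and $s^2G\le\rho^2$.

**Lemma A.1.** *(i) There are $m$ and $b$, with $\operatorname{sgn}(r)\,m\ge0$ and $|b|\le\rho^2/2$, such that*

$$v=sG_1+m+b,\qquad T=2\Phi(\theta;x)+v+m-b.$$

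*Moreover, $\operatorname{sgn}(r)\,v\ge0$ and $|s|G_1-\rho^2/2\le|v|\le|s|G+\rho^2/2$.*

*(ii) If $\eta(V+4/\tau)\le1/4$, then $\eta|r'|\le1/4$, the step preserves each inequality $|a_l|<\|w_l\|$, and*

$$\|\theta^+\|^2\le V+\eta\,(13-r'^2).\tag{5}$$

*Proof.* (i) Set

$$m=-\sum_{A\setminus A'}a_lz_l,\qquad b=s^2\sum_{A'}q_la_lz_l .$$

For $l\in A\setminus A'$ we have $0<z_l\le-sq_la_l$. Hence $\operatorname{sgn}(r)\,m\ge0$ and $|m|\le|s|(G-G_1)$. Also $|b|\le s^2G/2\le\rho^2/2$.

Expanding $v=\sum_{A'}a_l'z_l'-\sum_Aa_lz_l$ gives

$$v=m+s\sum_{A'}(q_la_l^2+z_lz_l')=m+sG_1+b.$$

The first expression gives the sign of $v$, and the second gives the bounds on $|v|$. Finally,

$$T=\sum_{A'}(a_lz_l'+a_l'z_l)=2(\Phi+m)+sG_1=2\Phi+v+m-b.$$

(ii) By (i), $T=r'+r+m+2y-b$, and $r'r\ge0$ and $r'm\ge0$. Thus $r'T\ge r'^2-\frac52|r'|$. Also $\|\nabla\Phi(\theta';x)\|^2\le\|\theta'\|^2\le2V+2\le1/(2\eta)$. We substitute these bounds in

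$$\|\theta^+\|^2=V-2\eta r'T+\eta^2r'^2\|\nabla\Phi(\theta';x)\|^2.\tag{6}$$

This gives $\|\theta^+\|^2\le V-\eta(\frac32r'^2-5|r'|)$, which implies (5).

Since $|\Phi|\le V/2$, we have $|r'|\le1+V/2+\sqrt V+1/2\le V+2$. Since also $|\Phi|\le\sqrt{VG}$,

$$0\le r's\le\frac1\tau+\sqrt V+1+\frac1{2\tau}\le V+\frac4\tau.$$

Hence $\eta|r'|\le1/4$ and $\xi:=\eta r's\in[0,1/4]$.

Only neurons in $A'$ are updated. For these, $a_l^+=a_l-\eta r'z_l'$ and $w_l^+=w_l-\eta r'a_l'\Pi_lx$. Direct expansion gives

$$\|w_l^+\|^2-(a_l^+)^2=\|w_l\|^2-a_l^2+\kappa_l(q_la_l^2-z_l^2),\qquad\kappa_l=2\xi-q_l\xi^2+\eta^2r'^2\in[0,1).$$

As $z_l^2\le q_l\|w_l\|^2$, the right side is at least $(1-\kappa_lq_l)(\|w_l\|^2-a_l^2)$. ∎

### A.2 Proof of Theorem 1

**Lemma A.2.** *Assume (A2), $0<\rho^2\le t$, $V\ge R$, and $|a_l|<\|w_l\|$ for all $l$. Then $r'^2\ge52/\gamma$ for at least $\gamma n/2$ of the examples.*

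*Proof.* Define

$$N_l=t^2\|w_l\|^2+a_l^2\,\mathbf 1\{l\text{ free}\},\qquad N=\sum_lN_l,\qquad Z(x)=\sum_lN_l\,\mathbf 1\{z_l\ge t\|w_l\|\}.$$

Then $N\ge t^2V/2$ and $0\le Z\le N$. By (A2), the sample mean of $Z$ is at least $\gamma N$. Therefore at least $\gamma n/2$ examples satisfy

$$Z\ge\frac{\gamma N}2\ge\frac{320}{\gamma^2\rho^2}.$$

Fix such an example. Each neuron counted in $Z$ contributes at least $N_l$ to $G$. Hence $G\ge Z>1/\rho^2\ge\tau^2$, and $|s|=\rho/\sqrt G<\rho^2\le t$. A counted neuron then has $z_l'\ge(t-|s|)\|w_l\|>0$, so $G_1\ge Z$.

An anchored neuron in $A$ has $z_l=\sqrt{q_l}\,\|w_l\|$, so it belongs to $A'$ because $|s|<1$. A free neuron in $A\setminus A'$ has $z_l\le|a_l|$. It follows that $G-G_1\le2N\le4G_1/\gamma$, and so $G\le5G_1/\gamma$. Consequently,

$$s^2G_1^2=\frac{\rho^2G_1^2}{G}\ge\frac{\rho^2\gamma G_1}5\ge\frac{64}\gamma .$$

Lemma A.1(i) now gives $|r'|\ge|v|\ge8/\sqrt\gamma-1/2\ge7.5/\sqrt\gamma$. ∎

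*Proof of Theorem 1.* We use an exponential drift argument, as in [17]. Let $V_k=\|\theta_k\|^2$ and $\bar V=V_0+3R$, and let $\nu$ be the first $k$ with $V_k>\bar V$. By (3) and induction, Lemma A.1(ii) applies at every $k<\nu$, and the inequalities in (A1) persist.

Suppose that $k<\nu$, $V_k\ge R$ and $0<\mu\eta_k\le\gamma/104$. By (5) and Lemma A.2, the conditional expectation given the past satisfies

$$\mathbb E_k\,e^{\mu(V_{k+1}-V_k)}\le\exp\Big(13\mu\eta_k-\frac\gamma2\big(1-e^{-52\mu\eta_k/\gamma}\big)\Big)\le e^{-6\mu\eta_k}.$$

The last step uses $1-e^{-u}\ge3u/4$ on $[0,1/2]$.

Fix $j$. On the event $\{j<\nu\}$, let $\nu_j$ be the first $k\ge j$ with $V_k\notin[R,\bar V]$. Put $\mu_j=\gamma/(104\eta_j)$. Since the steps are non-increasing, the process

$$\exp\big(\mu_j[V_k-V_j+6(S_k-S_j)]\big),\qquad k\ge j,$$

stopped at $\nu_j$, is a nonnegative supermartingale starting at one. By the maximal inequality, it exceeds $e^{\mu_jR}$ with probability at most $e^{-\mu_jR}\le e^{-12/\eta_j}$. Thus, with probability at least $1-p_K$,

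$$V_k\le V_j+R-6(S_k-S_j)\qquad\text{whenever }j<\min(K,\nu)\text{ and }j\le k\le\nu_j.\tag{7}$$

On this event, take a finite $k$ with $1\le k\le\min(K,\nu)$ and $V_k>2R$. Let $j$ be the smallest index such that $V_j,\dots,V_k$ are all at least $R$.

- If $j=0$, then (7) gives $V_k\le V_0+R-6S_k$.
- If $j\ge1$, then (5) and (3) give $V_j\le R+13\eta_0\le2R$. Hence $j<k$, and (7) gives $V_k\le3R$.

The claimed bound therefore holds for all $k\le\min(K,\nu)$. It implies $V_k\le\bar V$, so $\nu$ cannot be a finite index at most $K$. ∎

### A.3 Proof of Theorem 2

We use three standard facts [19]. For a class of functions, let $\mathfrak R=\mathbb E\sup_h\frac1n\sum_i\omega_ih(x_i,y_i)$, where the $\omega_i$ are independent uniform signs.

- If the functions take values in an interval of length $c$, then either one-sided uniform deviation between sample and population means is at most $2\mathfrak R+c\sqrt{\log(1/\delta)/(2n)}$, with probability at least $1-\delta$.
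- Composing with $M$-Lipschitz maps, which may depend on the example, multiplies $\mathfrak R$ by at most $M$.
- Indicators of a class of VC dimension $D$ have $\mathfrak R\le C\sqrt{D/n}$.

Halfspaces have VC dimension $d+1$. Hence (A3) and the lower bound on $n$ imply (A2) with probability at least $1-\delta/4$. Conditionally on the data, Theorem 1 then gives $\|\theta_k\|^2\le3R$ for $k_0\le k\le K$, except with probability $p_K$.

It remains to prove the bound uniformly over this ball, which is the usual norm-based argument [18]. The class $\{\pm\phi(u^Tx):\|u\|\le1\}$ has $\mathfrak R\le2/\sqrt n$. A network of any width in the ball has $\sum_l|a_l|\|w_l\|\le3R/2$, so it lies in $3R/2$ times the convex hull of this class. These networks are therefore bounded by $3R/2$ and have $\mathfrak R\le3R/\sqrt n$.

Write $\Delta=R\sqrt{\log(2/\delta)/n}$. The clipped squared loss is $4$-Lipschitz, lies in $[0,4]$, and is at most the unclipped loss. With probability at least $1-\delta/4$, uniformly over the ball,

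$$\sigma^2+\mathrm{Error}_{\rm out}\le\mathrm{Train}+C\Delta .$$

For the in-sample error, we use the identity

$$\mathrm{Error}=\mathrm{Train}-\frac1n\sum_i\big(\epsilon_i^2+2\epsilon_if^*(x_i)\big)+\frac2n\sum_i\epsilon_i\Phi(\theta;x_i).$$

By Hoeffding's inequality, the first average is at least $\sigma^2-C\Delta$. The functions $\epsilon\,\Phi(\theta;x)$ have mean zero, are bounded by $3R$, and have $\mathfrak R\le6R/\sqrt n$. So the last term is at most $C\Delta$, uniformly over the ball. Each of these two statements holds with probability at least $1-\delta/4$. ∎

### A.4 Proof of Theorem 3

For a comparison function $g$, put $h=\Phi(\theta;x)-g(x)$ and $e=y-g(x)$, so that $e=h-r$. Then

$$2r'h=r^2-e^2+h^2+2vh\ge r^2-e^2-v^2.\tag{8}$$

We adapt the comparison argument used for gradient descent in [20]. Let $\omega=\sqrt{B\rho}$. Since $\mathrm{Train}(\theta_0)\le1$, we may assume that $\mathrm{Train}(g)\le1$ and $\omega^2\le1/250$. Note that $\rho\le\omega=\rho\alpha$ and $\alpha\ge1$.

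Let $\theta^*=(a^*,W_0)$, where $a_l^*=\beta_l/(\alpha\sqrt L)$. Then $\Phi(\theta^*;\cdot)=g$ and $\|\theta_0-\theta^*\|=\|a^*\|\le\omega$.

Suppose that $\|\theta-\theta^*\|\le2\omega$. Then $\|\theta\|\le4\alpha$, and Lemma A.1(i) gives $|v|\le5\omega$. If $z_l^0$ denotes the initial preactivation, then

$$(\theta-\theta^*)^T\nabla\Phi(\theta';x)-h=\sum_la_l[\phi(z_l')-\phi(z_l)]-\sum_la_l^*[\phi(z_l')-\phi(z_l^0)]+\sum_la_l'\phi'(z_l')(z_l-z_l^0).$$

We have $\|a\|\le3\omega$, $\|a'\|\le4\omega$, $\|z'-z\|\le\omega$ and $\|z-z^0\|\le2\omega$. By Cauchy–Schwarz, the right side has absolute value at most $14\omega^2$. Using (8) and $|r'|\le|r|+5$, we obtain

$$\|\theta^+-\theta^*\|^2\le\|\theta-\theta^*\|^2-\eta_k\big(r^2-e^2-165\omega^2-28\omega^2|r|\big)+C_\alpha\eta_k^2,$$

where $C_\alpha$ does not depend on $k$ or $\eta$.

Let $X=\mathrm{Train}(\theta)-\mathrm{Train}(g)$. Then $\mathbb E_k|r|\le\sqrt{\mathrm{Train}(\theta)}\le1+X/2$. If $X>250\omega^2$, the expression in parentheses has conditional mean at least

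$$X(1-14\omega^2)-193\omega^2\ge43\omega^2 .$$

Let $\nu$ be the first time that $X\le250\omega^2$ or $\|\theta_k-\theta^*\|>2\omega$. For $k\le\nu$,

$$\|\theta_k-\theta^*\|^2\le\omega^2-43\omega^2S_k+M_k+C_\alpha\sum_j\eta_j^2,$$

where $M_k$ is a martingale stopped at $\nu$ with increments $O(\eta_k)$. Since $\sum_j\eta_j^2=O(\eta^2)$, Doob's inequality shows that the last two terms sum to at most $\omega^2$ for all $k$, with probability tending to one.

On this event $\nu$ is finite, $S_\nu\le2/43$, and $\|\theta_\nu-\theta^*\|^2\le2\omega^2$. The process must therefore have stopped because $X\le250\omega^2$. ∎

### A.5 Proof of Theorem 4

*Step 1: growth of the norm.* The steps (4) satisfy $S_k\le3\eta k^{1/3}$ and $\eta_kS_k\le3\eta^2$. If $V_k\le V_0+13S_k$, then

$$\eta_k(V_k+4)\le\tfrac18+39\eta^2\le\tfrac14 .$$

By induction, Lemma A.1(ii) applies at every step, and

$$V_K+\sum_{k<K}\eta_kr_k'^{\,2}\le V_0+13S_K.$$

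Thus $\limsup\langle r'^2\rangle_K\le13$ and $\limsup\langle|r'|\rangle_K\le4$. Since $\eta_k(2V_k+2)\to0$, summing (6) gives

$$\limsup_K\langle r'T\rangle_K\le0.\tag{9}$$

*Step 2: anchored neurons.* Fix $l\in\mathcal A$. Write $w_l=c\,u_l$ and $\psi=\phi(u_l^Tx)$, and set $p^\pm=c\pm a_l$. Both $p^+$ and $p^-$ are initially positive. While they are positive, the ascent step does not switch the neuron off, because $|s|\le\rho\le1$. The update is then multiplicative, as for Hadamard parametrizations [21]:

$$p^\pm_{k+1}=p_k^\pm\big(1\mp\eta_kr_k'\psi_k-\eta_kr_k's_k\psi_k^2\big).$$

The factor differs from one by at most $2\eta_k|r_k'|\le1/2$, so positivity persists. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,

$$\mp\langle r'\psi\rangle_K\le\rho\langle|r'|\rangle_K+\frac4{S_K}\sum_{k<K}\eta_k^2r_k'^{\,2}+\frac{\log(p_K^\pm/p_0^\pm)}{S_K}.$$

The middle term tends to zero by Step 1, and $p_K^\pm\le\sqrt{2V_K}=O(\sqrt{S_K})$. Hence $\limsup|\langle r'\psi\rangle_K|\le4\rho$. Summing over $\mathcal A$ with weights $\beta_l$ gives

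$$\limsup_K|\langle r'g\rangle_K|\le4B\rho.\tag{10}$$

*Step 3: comparison of losses.* By Lemma A.1(i), $r'v\ge v^2$ and $r'm\ge0$. With (8), this gives

$$r'(T-2g)=2r'h+r'v+r'm-r'b\ge r^2-e^2-\tfrac12\rho^2|r'|.$$

Averaging and using (9) and (10), we get

$$\limsup_K\langle r^2-e^2\rangle_K\le8B\rho+2\rho^2.\tag{11}$$

This holds for every sequence of sampled examples.

*Step 4: from sampled losses to training losses.* Since $|r_k|=O((k+1)^{1/3})$, the nonnegative variables $\eta_kr_k^2$ are uniformly bounded. Put

$$Q_K=\sum_{k<K}\eta_k\mathrm{Train}(\theta_k),\qquad M_K=\sum_{k<K}\eta_kr_k^2-Q_K .$$

Then $M_K$ is a martingale with predictable quadratic variation $O(Q_K)$. Almost surely, a square-integrable martingale converges if this variation stays bounded, and is of smaller order than the variation otherwise. Hence $M_K=o(Q_K)+O(1)$, and

$$\limsup_K\langle\mathrm{Train}(\theta)\rangle_K=\limsup_K\langle r^2\rangle_K .$$

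The same argument gives $\langle e^2\rangle_K\to\mathrm{Train}(g)$. The theorem follows from (11). ∎

### A.6 Proof of Proposition 1

We may assume that $\alpha\lambda\ge6$. Since $\lambda\le1$, this gives $\alpha\sqrt\lambda\ge6$.

Suppose that $\|\theta-\theta_0\|\le1$. Let $F=\mathrm{Train}(\theta)$, let $r_i$ be the residual on example $i$, and let $f_i=(\phi(w_l^Tx_i))_l$. If $H_i$ is the $i$-th row of $H$, then $\|f_i-\alpha H_i\|\le1$. Also $\|f_i\|\le2\alpha$ and $\|a\|\le1$. In particular,

$$\Big\|\frac1n\sum_ir_if_i\Big\|\ge(\alpha\sqrt\lambda-1)\sqrt F\ge\tfrac56\alpha\sqrt{\lambda F}.$$

A step on example $i$ changes $a$ by $-\eta_kr_if_i$, and changes $W$ by at most $\eta_k|r_i|$ in norm. For small $\eta$ we have $\|a^+\|\le2$. The step therefore changes $r_j$ by $-\eta_kr_if_i^Tf_j$, up to an error of at most $2\eta_k|r_i|$. Hence, for small $\eta$,

$$\mathbb E_kF^+\le\Big(1-\tfrac{25}{18}\eta_k\alpha^2\lambda+4\eta_k+\eta_k^2(4\alpha^2+2)^2\Big)F\le(1-\eta_k\alpha^2\lambda)F.$$

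By Jensen's inequality, $\mathbb E_k\sqrt{F^+}\le(1-\eta_k\alpha^2\lambda/2)\sqrt F$.

Let $\nu$ be the first exit time from the unit ball around $\theta_0$. Then $\sqrt{F_{k\wedge\nu}}$ is a nonnegative supermartingale. Since $F_0\le1$,

$$\mathbb E\sum_{k<\nu}\eta_k\sqrt{F_k}\le\frac2{\alpha^2\lambda}.$$

Each step before $\nu$ has conditional expected length at most $3\alpha\eta_k\sqrt{F_k}$. The expected path length up to time $\nu$ is thus at most $6/(\alpha\lambda)$. Exiting requires length greater than one, so Markov's inequality gives $\mathbb P(\nu<\infty)\le6/(\alpha\lambda)$.

On $\{\nu=\infty\}$, almost surely $\sqrt{F_k}$ converges and $\sum_k\eta_k\sqrt{F_k}<\infty$. Since $\sum_k\eta_k=\infty$, the limit is zero. ∎

### A.7 Proof of Corollary 1

For large $n$ we have $\rho^2\le t$ and $R/\sqrt n=O(n^{-1/6})$. Take $\eta$ small enough that all step size conditions hold and the algorithmic failure probabilities in Theorems 1 and 3 tend to zero. Theorem 2 with $K=\infty$ gives, for SAM,

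$$\sup_{k\ge k_0}\big[\mathcal E(\theta_k)+\sigma^2-\mathrm{Train}(\theta_k)\big]\le O_P(n^{-1/6}).\tag{12}$$

Given $L'\ge n$ random directions, let $g(x)=\frac1{L'}\sum_l\beta(u_l)\phi(u_l^Tx)$. Then $|g|\le B$ and $\mathbb E(g(x)-f^*(x))^2\le B^2/n$. Hence $\mathrm{Train}(g)=\sigma^2+O_P(n^{-1/2})$.

In part 1, $\alpha^2\le2R$ for large $n$, so $k_0=0$. The claim follows from (12) and Theorem 3. The SAM bound in part 2 follows from (12) and Theorem 4, because the first $k_0$ iterates do not affect the limiting average. For part 3, apply Theorem 4 with $g=0$, for which $\mathrm{Train}(0)=\sigma^2+\mathbb Ef^*(x)^2+O_P(n^{-1/2})$.

We turn to SGD. Almost surely no two inputs are collinear. The functions $u\mapsto\phi(u^Tx_i)$ then have kinks on distinct hyperplanes, so they are linearly independent and their Gram matrix under the uniform law is positive definite. By the law of large numbers, $[\phi(u_l^Tx_i)]$ has rank $n$ with probability tending to one as the number of directions grows.

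In part 2, Theorem 4 with $\rho=0$ and an interpolating $g$ now gives $\langle\mathrm{Train}(\theta)\rangle_K\to0$. In part 3, Proposition 1 gives $\mathrm{Train}(\theta_k)\to0$ with probability tending to one, if $\alpha$ is sufficiently large. Both claims follow from

$$\Big|\sqrt{\mathrm{Error}(\theta)}-\Big(\frac1n\sum_i\epsilon_i^2\Big)^{1/2}\Big|\le\sqrt{\mathrm{Train}(\theta)}$$

and $\frac1n\sum_i\epsilon_i^2=\sigma^2+o_P(1)$. ∎
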